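# A SHORT PROOF OF PUTINAR'S THEOREM AND OF THE CONVERGENCE OF LASSERRE'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subseteq\mathbb R^n$ be given by polynomial inequalities $g_1\ge0,\dots,g_m\ge0$, and assume that the quadratic module $M$ generated by the $g_i$ contains $N-\sum X_i^2$ for some $N$. Putinar's theorem says that $M$ then contains every polynomial that is positive on $S$. We prove it by taking $n+1$ suprema of sets of real numbers and applying one polynomial identity to each of them. The proof is self-contained and uses no maximal quadratic modules, no separation or compactness argument and no approximation theorem. It gives no degree bounds. Under the same assumption, we deduce that the values of Lasserre's relaxations converge to the infimum of a polynomial $f$ on $S$. For nonempty $S$, we also give a short proof of Schweighofer's theorem that nearly optimal solutions approach the moments of probability measures on the set of minimizers.

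## 1. Introduction to Lasserre's relaxations

We write $\mathbb R[\bar X]$ for the real polynomial ring in $\bar X=(X_1,\dots,X_n)$ and $\mathbb R[\bar X]_k$ for its subspace of polynomials of degree at most $k$. Fix $f,g_1,\dots,g_m\in\mathbb R[\bar X]$, put $g_0:=1$, and let

$$S:=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_m(x)\ge0\}.$$

The objects to be computed are

$$f^*:=\inf\{f(x)\mid x\in S\}\qquad\text{and}\qquad S^*:=\{x\in S\mid f(x)=f^*\},$$

where $f^*=\infty$ if $S=\emptyset$.

A *quadratic module* is a subset of $\mathbb R[\bar X]$ that contains $1$ and is closed under addition and under multiplication by squares. The smallest one containing $g_1,\dots,g_m$ is

$$M:=\Big\{\sum_{i=0}^m\sigma_ig_i\ \Big|\ \sigma_0,\dots,\sigma_m\text{ are sums of squares in }\mathbb R[\bar X]\Big\}.$$

Its elements are nonnegative on $S$. As in [Sw], the following hypothesis is in force for the whole article. It implies that $S$ is compact.

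**General assumption.** There is $N\in\mathbb N$ with $N-\sum_{i=1}^nX_i^2\in M$.

Our main purpose is to give a simple proof of the following result of [Put], which is Theorem 3 in [Sw].

**Theorem 1 (Putinar).** *Under the general assumption, every $p\in\mathbb R[\bar X]$ with $p>0$ on $S$ lies in $M$.*

We first recall how Lasserre [Las] uses this theorem. For an integer $k\ge0$ that bounds the degrees of $f,g_1,\dots,g_m$, let $M_k$ consist of the sums $\sum_i\sigma_ig_i$ as above in which each term has degree at most $k$. The relaxations of order $k$ are

$$(P_k)\quad\text{minimize } L(f)\text{ over all linear }L:\mathbb R[\bar X]_k\to\mathbb R\text{ with }L(1)=1,\ L(M_k)\subseteq[0,\infty),$$

$$(D_k)\quad\text{maximize } a\text{ over all }a\in\mathbb R\text{ with } f-a\in M_k.$$

Denote their optimal values by $P_k^*,D_k^*\in\mathbb R\cup\{\pm\infty\}$.

Evaluation at a point of $S$ is feasible for $(P_k)$, so $P_k^*\le f^*$. If $L$ and $a$ are feasible, then $L(f)-a=L(f-a)\ge0$, so $D_k^*\le P_k^*$. Both sequences are nondecreasing because $M_k\subseteq M_{k+1}$. Finally, for real $a<f^*$, Theorem 1 puts $f-a$ into $M=\bigcup_kM_k$, so $D_k^*\ge a$ for large $k$. Thus Theorem 1 yields the following.

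**Theorem 2 (Lasserre).** *Under the general assumption, $D_k^*\le P_k^*\le f^*$ for all admissible $k$, and both sequences are nondecreasing with limit $f^*$.*

Many proofs of Theorem 1 are known. Putinar's uses operator theory, and Jacobi's [Jac] uses real algebra. The proof in [BSS] rests on pure states and the Krein–Milman theorem. Schweighofer [Sw] subtracts from $p$ an element of $M$ so as to make it positive on a polytope, and then applies Pólya's theorem. Averkov [Ave] streamlines this approach.

The simplest earlier proof that we know is Marshall's [Mar, Theorem 5.4.4], see also [Lau]. It is also the closest to ours. After the standard Lemma 3 below, it has four steps.

1. Supposing that $M-p\sum\mathbb R[\bar X]^2$ does not contain $-1$, enlarge it by Zorn's lemma to a quadratic module $Q$ that is maximal with this property.
2. Show that $Q\cup-Q=\mathbb R[\bar X]$ and that $Q\cap-Q$ is an ideal.
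3. Show, by taking a supremum, that each polynomial is congruent to a real number modulo this ideal. This gives a point of $S$ where $p\le0$, a contradiction.
4. One now has $\sigma p\in1+M$ for a sum of squares $\sigma$. Remove the denominator $\sigma$ by a descending induction.

We borrow the supremum from step 3. Our observation is that it works directly for *every* quadratic module $Q\supseteq M$ with $-1\notin Q$, provided that one adjoins an ideal to $Q$. This is Lemma 4, and its proof is the identity (1). No maximal module is then needed and no denominator arises, so steps 1, 2 and 4 disappear.

Two other ideas in the background are not ours. Quadratic modules of the form $Q+(p-a)$ are the fibres in Schmüdgen's fibre theorem [Sch], see also [CMN, Theorem 2.8]. Moreover, Lemma 4 is an algebraic counterpart of the textbook fact that the infimum of the numerical range of a bounded self-adjoint operator belongs to its spectrum. The statement of Lemma 4 follows from Jacobi's representation theorem. What we contribute is its direct proof and the derivation of Theorem 1 from it, which we have not found in the literature.

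Unlike the proof in [Sw], ours is not presented as an algorithm for constructing the $\sigma_i$, and it does not bound their degrees. For sharp degree bounds, we refer to [ZG] and to the announcement [TB+].

Section 2 contains the entire proof of Theorem 1. In Section 3, we deduce the results of [Sw] on convergence to minimizers.

## 2. Convergence to the infimum: the proof of Putinar's theorem

A quadratic module $Q$ contains the nonnegative real numbers and is closed under multiplication by them. We call $Q$ *proper* if $-1\notin Q$, or equivalently, if $Q$ contains no negative real number. If $I$ is an ideal, then $Q+I$ is again a quadratic module. We write $(p_1,\dots,p_s)$ for the ideal generated by $p_1,\dots,p_s$.

The first lemma is well known (see [PD, 5.1.13]). We prove it for completeness.

**Lemma 3.** *For every $p\in\mathbb R[\bar X]$, we have $c\pm p\in M$ for all sufficiently large $c\in\mathbb R$.*

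*Proof.* Let $B$ be the set of polynomials $p$ such that $c-p^2\in M$ for some real $c\ge0$. It contains $\mathbb R$ and, by the general assumption, each $X_i$. It is closed under addition and multiplication, since

$$\begin{aligned}2(c+d)-(p+q)^2&=2(c-p^2)+2(d-q^2)+(p-q)^2,\\ cd-(pq)^2&=d(c-p^2)+p^2(d-q^2).\end{aligned}$$

Hence $B=\mathbb R[\bar X]$. Now use $c+\frac14\pm p=(c-p^2)+(p\pm\frac12)^2$. $\square$

The second lemma says that a polynomial can be set equal to its best certified lower bound without creating a contradiction.

**Lemma 4.** *Let $Q\supseteq M$ be a proper quadratic module and $p\in\mathbb R[\bar X]$. Then*

$$a:=\sup\{b\in\mathbb R\mid p-b\in Q\}$$

*is a real number, and $Q+(p-a)$ is proper.*

*Proof.* By Lemma 3, there is $r\in\mathbb R$ with $r\pm p\in Q$. Thus $a\ge-r$. If $p-b\in Q$, then $r-b\in Q$ and so $b\le r$. Hence $a\in\mathbb R$. Put $q:=p-a$. By the definition of $a$,

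$$q+\delta\in Q\quad\text{and}\quad q-\delta\notin Q\qquad\text{for all real }\delta>0.$$

Suppose that $-1\in Q+(q)$, that is, $qh-1\in Q$ for some $h\in\mathbb R[\bar X]$. Using Lemma 3 twice, choose first $c>1$ with $c-qh^2\in M$, and then $\delta>0$ with $1-\delta(c-h)^2\in M$. All four summands on the right of the identity

$$c^2q-(c-1)=(q+\delta)(c-h)^2+2c\,(qh-1)+\big(c-qh^2\big)+\big(1-\delta(c-h)^2\big)\tag{1}$$

lie in $Q$. Therefore $q-\frac{c-1}{c^2}\in Q$, a contradiction. $\square$

*Proof of Theorem 1.* If $-1\in M$, then $p=\big(\frac{p+1}2\big)^2-\big(\frac{p-1}2\big)^2\in M$. So let $M$ be proper. Starting from $M$, apply Lemma 4 to $p,X_1,\dots,X_n$ in this order, each time with the quadratic module produced by the preceding step. We obtain $a=\sup\{b\in\mathbb R\mid p-b\in M\}$ and a point $x\in\mathbb R^n$ such that

$$Q:=M+(p-a,\ X_1-x_1,\ \dots,\ X_n-x_n)$$

is proper.

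For every polynomial $q$, the difference $q(x)-q$ lies in the ideal $(X_1-x_1,\dots,X_n-x_n)$. So $q\in Q$ implies $q(x)\in Q$, and hence $q(x)\ge0$. Taking $q=g_i$ shows that $x\in S$. Taking $q=a-p$ then shows that $a\ge p(x)>0$. Consequently $p-b\in M$ for some $b>0$, and so $p\in M$. $\square$

**Remark 5.** The same argument proves Jacobi's theorem [Jac] for commutative unital $\mathbb R$-algebras. Let $A$ be such an algebra, and let $M\subseteq A$ be a quadratic module for which the conclusion of Lemma 3 holds. Suppose that $\varphi(p)>0$ for every $\mathbb R$-algebra homomorphism $\varphi:A\to\mathbb R$ that is nonnegative on $M$. We claim that $p\in M$.

We may assume that $M$ is proper. Lemma 4 holds in $A$ with the same proof. Let $a$ be as above. Since $A$ need not be finitely generated, we now use Zorn's lemma to choose an ideal $I\ni p-a$ that is maximal subject to $M+I$ being proper. By Lemma 4 and maximality, every element of $A$ is congruent to a real number modulo $I$, so $A/I=\mathbb R$. The quotient map $\varphi$ is nonnegative on $M$ because $M+I$ is proper. Thus $a=\varphi(p)>0$, and $p\in M$.

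## 3. Convergence to the minimizers

In this section $S\ne\emptyset$, so that $f^*$ is finite and $S^*$ is nonempty and compact. Following [Sw], we call a sequence $(L_k)_k$ *nearly optimal* if $L_k$ is feasible for $(P_k)$ and $\lim_kL_k(f)=\lim_kP_k^*$. By Theorem 2, the last condition means that $L_k(f)\to f^*$.

The next result is [Sw, Theorem 12]. It is proved there with Tychonoff's theorem and the solution of the moment problem on $S$. We need only Theorem 1 and convexity in finite dimensions. For $\alpha\in\mathbb N^n$, write $\bar X^\alpha:=X_1^{\alpha_1}\cdots X_n^{\alpha_n}$ and $|\alpha|:=\alpha_1+\dots+\alpha_n$.

**Theorem 6 (Schweighofer).** *Under the general assumption, suppose that $S\neq\emptyset$ and that $(L_k)_k$ is nearly optimal. Let $d\in\mathbb N$ and $\varepsilon>0$, and fix any norm. Then for every sufficiently large $k$, there is a probability measure $\mu$ on $S^*$ with*

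$$\Big\|\Big(L_k(\bar X^\alpha)-\int\bar X^\alpha\,d\mu\Big)_{|\alpha|\le d}\Big\|<\varepsilon.$$

*Proof.* We first show that

$$\liminf_{k\to\infty}L_k(p)\ge0\qquad\text{for every polynomial $p$ with } p>0\text{ on }S^*.\tag{2}$$

The compact set $\{x\in S\mid p(x)\le0\}$ does not meet $S^*$. On this set, $f-f^*$ is therefore bounded below by a positive constant, and $p$ is bounded. Hence $p+\lambda(f-f^*)>0$ on all of $S$ for some $\lambda>0$. By Theorem 1, this polynomial lies in $M_k$ for large $k$. Thus $L_k(p)\ge-\lambda(L_k(f)-f^*)$ for large $k$, and the right hand side tends to $0$. This proves (2).

Put $v(x):=(x^\alpha)_{|\alpha|\le d}$ and, for large $k$, $y_k:=(L_k(\bar X^\alpha))_{|\alpha|\le d}$. The convex hull $K$ of the compact set $v(S^*)$ is compact. Each of its points is the moment vector of a finitely supported probability measure on $S^*$. So it suffices to show that the distance from $y_k$ to $K$ tends to $0$.

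Applying (2) to $c\pm\bar X^\alpha$ with $c$ large shows that $(y_k)_k$ is bounded. It remains to check that each cluster point $y$ lies in $K$. Otherwise there is an affine function $\ell$ with $\ell>0$ on $K$ and $\ell(y)<0$. The polynomial $p:=\ell\circ v$ is positive on $S^*$, and $L_k(p)=\ell(y_k)$ because $L_k(1)=1$. Along a subsequence, $L_k(p)$ tends to $\ell(y)<0$, contrary to (2). $\square$

**Corollary 7** ([Sw, Corollary 13]). *Under the general assumption, if $S^*=\{x^*\}$ and $(L_k)_k$ is nearly optimal, then $(L_k(X_1),\dots,L_k(X_n))\to x^*$.*

*Proof.* Take $d=1$ in Theorem 6. The measure $\mu$ can only be the point mass at $x^*$. $\square$
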